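# A Short Proof of Mei's Consensus Theorems for Uncertain Lagrangian Systems Under Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained convergence proof for the four adaptive consensus algorithms proposed by Mei for Lagrangian agents with unknown constant parameters and bounded disturbances. Under a fixed directed graph with a spanning tree, the positions converge to an explicit weighted average of their initial values. Under uniformly jointly connected switching graphs with a dwell time and edge weights bounded above and away from zero, they converge to a common constant. The velocities tend to zero in both settings, with or without relative velocity feedback. The hardest case, a fixed graph without relative velocities, reduces to one inequality: the adaptive gains dissipate energy at least quartically in the $\mathbb L_2$ norm of the sliding variable, while the omitted feedforward term supplies it at most quadratically.

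**Index Terms:** Lagrangian networks, adaptive consensus, directed graphs, high-gain adaptation.

## I. Introduction

In leaderless consensus, agents must agree on a position using only what they observe of their neighbors. For mechanical agents, the dynamics are nonlinear and uncertain. Under a directed graph, the Laplacian matrix also lacks the symmetry on which energy arguments usually rely.

Sliding variables in the style of Slotine and Li [1] separate these two difficulties, as in [2], [3]. In [4], adaptive gains remove the need for neighbors' velocities. In [5], an integral term and an input-output analysis identify the consensus value. Switching directed graphs are treated in [6], [7]. Mei [8] allows disturbances of unknown bound and proves four theorems, covering fixed and switching graphs, each with and without relative velocity feedback.

The deepest of these is [8, Theorem 4.1], on a fixed graph without relative velocities. There the network feeds back into the sliding dynamics, so the closed loop is no longer a cascade. The proof in [8], the only one known to us at this generality, treats root and non-root agents separately. It builds a Lyapunov function for each group, using a generalized algebraic connectivity for one and diagonal stability of an $M$-matrix for the other. Four constants are then tuned to absorb the cross terms.

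We prove all four theorems for the same algorithms. The analysis is simpler in the following respects.

1. The main theorem (Theorem 4.1 below) follows from the single inequality (16). No decomposition of the graph, network Lyapunov function, or tuned constant is needed.
2. One energy computation serves all four algorithms. In each case the network is then a first-order consensus system with an integrable input, and its limit follows from variation of constants.
3. All the graph results needed come from one lemma, which is proved here by counting. No lemma of [8] and no spectral property of the Laplacian matrix is assumed.

The ingredients have earlier sources. The energy function is that of [8], which extends [1]. Integrability of the sliding variable is observed in [8] for switching graphs, and we use it throughout. Letting the growth of an adaptive gain dominate an integral inequality is a classical device of high-gain adaptive control [9], [10]. The graph lemma is known in substance [11], [12], and our proof adapts the counting argument of [13, Lemma 6]. Doubling the node set in Section IV-B is an idea of [14], also used in [8].

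*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\mathbf 1$ is the all-ones vector. A probability vector has nonnegative entries with sum one. Agent vectors without a subscript are stacked, and a network matrix $L$ acts on them as $L\otimes I_p$. The spaces $\mathbb L_l$ refer to the interval $[0,t_*)$ on which a solution is defined, and $\|f\|_{2,t}=(\int_0^t\|f\|^2)^{1/2}$. Young's inequality means $\|h*u\|_l\le\|h\|_1\|u\|_l$, where $(h*u)(t)=\int_0^th(t-\sigma)u(\sigma)\,d\sigma$. It holds on every interval starting at zero.

## II. Background

### A. Euler-Lagrange System

The $n$ agents obey

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+d_i(t)=\tau_i,\qquad q_i\in\mathbb R^p,\tag{1}$$

where $\|d_i(t)\|\le d_{\max}$ and $d_{\max}$ is unknown. The standing assumptions are those of [8].

- **(A1)** $M_i$ is symmetric, $0<k_{\underline m}I_p\le M_i\le k_{\overline m}I_p$, $\|C_i(x,y)\|\le k_C\|y\|$, and $g_i$ is bounded.
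- **(A2)** $\dot M_i-2C_i$ is skew symmetric.
- **(A3)** $M_ix+C_iy+g_i=Y_i(q_i,\dot q_i,x,y)\Theta_i$ for all $x,y$, with a known regressor $Y_i$ and an unknown constant vector $\Theta_i$.

As usual, $M_i$ is continuously differentiable, $C_i,g_i,Y_i$ are continuous, and given functions of time are measurable. We consider any maximal Carathéodory solution of the closed loop, defined on $[0,t_*)$. If its state is bounded, then $t_*=\infty$.

Two elementary facts about locally absolutely continuous functions will be used.

- **(F1)** If $t_*=\infty$ and $f,\dot f\in\mathbb L_1$, then $f\to0$. Indeed, $f$ has a limit, and integrability forces it to be zero.
- **(F2)** If $\dot\eta+\eta=s\in\mathbb L_1\cap\mathbb L_\infty$, then $\eta,\dot\eta\in\mathbb L_1\cap\mathbb L_\infty$. This follows from $\eta=e^{-t}\eta(0)+e^{-t}*s$ and Young's inequality.

### B. Graph Theory

The weight $a_{ij}\ge0$ is positive exactly when there is an edge $j\to i$, that is, when agent $i$ observes agent $j$. We set $a_{ii}=0$. The Laplacian matrix $\mathcal L_A$ is defined by $(\mathcal L_Ax)_i=\sum_ja_{ij}(x_i-x_j)$. A *root* is a node with a directed path to every other node. A graph has a directed spanning tree exactly when it has a root.

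For weights that may depend on time, we use the following condition.

- **(C)** The weights are bounded, and there are $T,\rho>0$ such that, for every $t\ge0$, the edges $j\to i$ with $\int_t^{t+T}a_{ij}\ge\rho$ contain a directed spanning tree.

A fixed graph with a spanning tree satisfies (C). So do the *uniformly jointly connected* switching graphs of [8]. For those, nonzero weights lie in $[\underline a,\bar a]$ with $\underline a>0$, and switching times are at least $t_D>0$ apart. A subsequence of the switching times cuts $[0,\infty)$ into intervals of length at most $T_0$, and the union graph over each interval has a spanning tree. Thus (C) holds with $T=2T_0+t_D$ and $\rho=\underline a t_D$.

**Lemma 2.1.** Let $L(t)$ be the Laplacian matrix of a graph on $m$ nodes satisfying (C), and let $\Phi$ be the transition matrix of $\dot x=-L(t)x$.

1) There are $c,\lambda>0$ and probability vectors $\pi(\sigma)$ such that

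$$\|\Phi(t,\sigma)-\mathbf 1\pi(\sigma)^T\|\le ce^{-\lambda(t-\sigma)},\qquad t\ge\sigma\ge0.\tag{2}$$

2) If $\dot x=-L(t)x+u$ with $u\in\mathbb L_1$, then $x$ is bounded. If also $t_*=\infty$, then for every $i$,

$$x_i(t)\to\pi(0)^Tx(0)+\int_0^\infty\pi(\sigma)^Tu(\sigma)\,d\sigma.\tag{3}$$

*Proof:* The case $m=1$ is trivial, so let $m\ge2$. Choose $b$ so that $N(t)=bI-L(t)$ has nonnegative entries for all $t$. Every term of the Peano-Baker series for $N$ is nonnegative, so entrywise

$$\Phi(t,\sigma)\ge e^{-b(t-\sigma)}\Big(I+\int_\sigma^tN\Big).\tag{4}$$

Also $\Phi\mathbf 1=\mathbf 1$. Hence, along an unforced solution in $\mathbb R^m$, the intervals $J(t)=[\min_ix_i(t),\max_ix_i(t)]$ are nested.

Put $\varepsilon=e^{-bT}\min\{1,\rho\}$. We claim that over any time $(m-1)T$, the length of $J$ is multiplied by at most $1-\varepsilon^{m-1}/2$. Unless $J(\sigma)$ is a point, we may normalize it to $[0,1]$. Then $x$ and $\mathbf 1-x$ are nonnegative solutions. Define

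$$U_r=\{i:x_i(\sigma+rT)\ge\varepsilon^r/2\},\qquad W_r=\{i:1-x_i(\sigma+rT)\ge\varepsilon^r/2\}.$$

Take the tree given by (C) on $[\sigma+rT,\sigma+(r+1)T]$. By (4), $U_{r+1}$ contains $U_r$ and all children of nodes of $U_r$ in this tree. The same holds for $W_{r+1}$ and $W_r$. Since $U_0\cup W_0$ contains every node, the root lies in $U_r$ or in $W_r$, and that set grows unless it is already full. If neither $U_{m-1}$ nor $W_{m-1}$ were full, we would get the contradiction

$$2m-2\ge|U_{m-1}|+|W_{m-1}|\ge m+(m-1).$$

So one of them is full, which proves the claim. The intervals $J(t)$ therefore shrink to a point at a uniform exponential rate. Applying this to each column of $\Phi(\cdot,\sigma)$ gives (2).

Part 2) follows from $x(t)=\Phi(t,0)x(0)+\int_0^t\Phi(t,\sigma)u(\sigma)\,d\sigma$, the boundedness of $\Phi$, and dominated convergence. ∎

From now on $L=\Delta\mathcal L_A$, where $\Delta=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ contains arbitrary positive gains. This is the Laplacian matrix for the weights $\alpha_ia_{ij}$, which satisfy (C) whenever the $a_{ij}$ do.

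For a fixed graph with a spanning tree, $\pi$ is constant and $e^{-Lt}\to\mathbf 1\pi^T$. Since $L\mathbf 1=0$, (2) gives

$$\|Le^{-Lt}\|\le c\|L\|e^{-\lambda t}.\tag{5}$$

In particular, $\mathbf 1\pi^TL=\lim e^{-Lt}L=0$. Conversely, $w^TL=0$ implies $w^T=w^Te^{-Lt}\to(w^T\mathbf 1)\pi^T$. The case $\Delta=I$ thus shows that there is a unique probability vector $\xi$ with $\xi^T\mathcal L_A=0$. For general $\Delta$, taking $w=\Delta^{-1}\xi$ gives

$$\pi_i=\frac{\xi_i/\alpha_i}{\sum_j\xi_j/\alpha_j}.\tag{6}$$

## III. Consensus With Relative Velocity Feedback

The four algorithms of [8] share one form. Each agent generates a reference velocity $v_i$, sets $s_i=\dot q_i-v_i$, and applies

$$
\begin{aligned}
\tau_i&=-K_is_i+Y_i\widehat\Theta_i-\frac{\hat d_i\,s_i}{\|s_i\|+\mu_i(t)},\qquad Y_i=Y_i(q_i,\dot q_i,f_i,v_i),\\
\dot{\widehat\Theta}_i&=-\Lambda_iY_i^Ts_i,\qquad
\dot{\hat d}_i=\frac{\delta_i\|s_i\|^2}{\|s_i\|+\mu_i(t)}.
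\end{aligned}\tag{7}
$$

Here $\Lambda_i$ is symmetric positive definite, $\delta_i>0$, $\hat d_i(0)\ge0$, and $\mu_i$ is positive and integrable on $[0,\infty)$. In three of the algorithms, $f_i=\dot v_i$ and $K_i$ is constant and symmetric positive definite. In Section IV-A, $f_i=0$ and $K_i$ is a nonnegative adaptive multiple of $I_p$.

With $\widetilde\Theta_i=\Theta_i-\widehat\Theta_i$, define

$$V=\frac12\sum_{i=1}^n\Big[s_i^TM_is_i+\widetilde\Theta_i^T\Lambda_i^{-1}\widetilde\Theta_i+\frac{(\hat d_i-d_{\max})^2}{\delta_i}\Big].$$

**Lemma 3.1.** The following hold for (1) under (7).

1) Almost everywhere,

$$\dot V\le\sum_i\big[-s_i^TK_is_i-s_i^TM_i(\dot v_i-f_i)+d_{\max}\mu_i\big].\tag{8}$$

In particular, $V$ is bounded when $f=\dot v$.

2) If $V$ is bounded, then $s\in\mathbb L_1\cap\mathbb L_\infty$.

3) If $V$, $q$, $v$, $\dot v$, the gains $K_i$, and the states that generate $v$ are bounded, then $t_*=\infty$ and $s\to0$.

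*Proof:* By (A3), the closed loop is

$$M_i\dot s_i+C_is_i=-K_is_i-Y_i\widetilde\Theta_i-M_i(\dot v_i-f_i)-d_i-\frac{\hat d_is_i}{\|s_i\|+\mu_i}.\tag{9}$$

Using (A2) and the adaptation laws, we obtain

$$\dot V=\sum_i\big[-s_i^TK_is_i-s_i^TM_i(\dot v_i-f_i)-s_i^Td_i-d_{\max}\dot{\hat d}_i/\delta_i\big].$$

Since $\|s_i\|^2\ge\|s_i\|^2-\mu_i^2$, we have

$$\|s_i\|\le\dot{\hat d}_i/\delta_i+\mu_i,\tag{10}$$

which gives (8).

If $V$ is bounded, so are $s_i$, $\widehat\Theta_i$ and $\hat d_i$. Integrating (10) then proves 2).

Under the hypotheses of 3), the whole state is bounded, including $\dot q=s+v$. Hence $t_*=\infty$. By (9), (A1) and continuity of $Y_i$, $\dot s$ is bounded. So $\|s\|^2$ and its derivative $2s^T\dot s$ are integrable, and (F1) applies. ∎

### A. Fixed Directed Graph

For a fixed graph, the reference velocity of [8] is

$$v=-Lq-\eta,\qquad\eta(t)=\int_0^t\vartheta,\qquad\vartheta=\dot q+Lq.\tag{11}$$

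These definitions give

$$\dot\eta+\eta=s,\qquad\dot q=-Lq+\vartheta,\qquad\dot v=L^2q-(L+I)\vartheta.\tag{12}$$

The next lemma applies to both choices of $f$.

**Lemma 3.2.** Let the graph be fixed and have a directed spanning tree, and apply (7) and (11) to (1). If $V$ and the $K_i$ are bounded, then the solution is global and bounded, and for every $i$,

$$\dot q_i(t)\to0,\qquad q_i(t)\to\frac{\sum_j(\xi_j/\alpha_j)\,q_j(0)}{\sum_j\xi_j/\alpha_j}.\tag{13}$$

*Proof:* By Lemma 3.1 and (F2), $s$, $\eta$ and $\vartheta=\dot\eta$ lie in $\mathbb L_1\cap\mathbb L_\infty$. Lemma 2.1 shows that $q$ is bounded, and hence so are $v$ and $\dot v$. Lemma 3.1 now gives $t_*=\infty$ and $s\to0$.

By (F1), $\eta\to0$, which means $\int_0^\infty\vartheta=0$. As $\pi$ is constant, (3) gives $q_i\to\pi^Tq(0)$. By (6), this is the limit in (13). Finally, $\dot q=s-Lq-\eta\to0$. ∎

**Theorem 3.1** ([8, Theorem 3.4])**.** Let the graph be fixed and have a directed spanning tree. Apply (7) and (11) to (1), with $f=\dot v$ and constant $K_i>0$. Then every solution is global and bounded and satisfies (13).

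*Proof:* $V$ is bounded by Lemma 3.1, so Lemma 3.2 applies. ∎

**Remark 3.1.** Only roots contribute to (13). Any node with an edge into a root is itself a root. The root rows of $L$, and hence of $e^{-Lt}$, therefore vanish in the non-root columns. Letting $t\to\infty$ gives $\pi_j=\xi_j=0$ for each non-root $j$. Thus (13) agrees with the sum over roots in [8, Theorem 4.1].

### B. Switching Directed Graphs

For switching graphs, [8] uses the reference model

$$\dot z=-L(t)(q+\dot q),\qquad v=z-q.\tag{14}$$

**Theorem 3.2** (cf. [8, Theorem 3.5])**.** Let the graphs satisfy (C). Apply (7) and (14) to (1), with $f=\dot v$ and constant $K_i>0$. Then every solution is global and bounded, all $q_i$ converge to one constant vector, and $\dot q_i\to0$.

*Proof:* By Lemma 3.1, $V$ is bounded and $s\in\mathbb L_1\cap\mathbb L_\infty$. Since $q+\dot q=z+s$,

$$\dot z=-L(t)z-L(t)s,\qquad\dot q=-(q-z)+s.$$

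This is a consensus system on the $2n$ nodes $z_i,q_i$ with an integrable input. Its graph is a copy of the original graph on the nodes $z_i$, together with permanent edges $z_i\to q_i$, so it satisfies (C).

By Lemma 2.1, $q$ and $z$ are bounded, and hence so are $v$ and $\dot v$. Lemma 3.1 gives $t_*=\infty$ and $s\to0$. By (3), all $q_i$ and $z_i$ have the same limit, and so $\dot q=z-q+s\to0$. ∎

**Remark 3.2.** We read two misprints in the arXiv version of [8] as its proofs require. In the algorithm of its Section III-B, the last two arguments of $Y_i$ are printed with signs opposite to those in the error equation just before it. We follow the error equation. The transpose of $Y_i$ is also missing from the adaptation laws for switching graphs. Neither misprint concerns the fixed-graph theorems.

## IV. Consensus Without Relative Velocity Feedback

### A. Fixed Directed Graph

In Theorem 3.1, relative velocities enter only through $\dot v$. The algorithm of [8] drops this feedforward term and adapts the gain instead:

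$$f_i=0,\qquad K_i=\hat k_iI_p,\qquad\dot{\hat k}_i=\gamma_i\|s_i\|^2,\tag{15}$$

where $\gamma_i>0$ and $\hat k_i(0)\ge0$. The following is the main theorem.

**Theorem 4.1** ([8, Theorem 4.1])**.** Let the graph be fixed and have a directed spanning tree. Apply (7), (11) and (15) to (1). Then every solution is global and bounded and satisfies (13). In particular, $\|q_i-q_j\|\to0$ for all $i,j$.

*Proof:* By Lemma 3.2, it suffices to bound $V$ and the $\hat k_i$. Fix $t<t_*$ and put $S=\|s\|_{2,t}$. The constants below do not depend on $t$.

We first bound the omitted term. By (12), with $H(t)=Le^{-Lt}$,

$$\vartheta=s-e^{-t}*s,\qquad Lq=Hq(0)+H*\vartheta,\qquad\dot v=L(Lq)-(L+I)\vartheta.$$

The kernel $H$ decays exponentially by (5). Young's inequality gives $\|\vartheta\|_{2,t}\le2S$ and $\|Lq\|_{2,t}\le\|H\|_2\|q(0)\|+2\|H\|_1S$. Hence, for some constant $c_1$,

$$\|\dot v\|_{2,t}\le c_1(1+S).$$

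We next bound the dissipation from below. Let $E_i(t)=\int_0^t\|s_i\|^2$ and $\gamma=\min_i\gamma_i$. Then $\hat k_i=\hat k_i(0)+\gamma_iE_i$ and $\sum_iE_i(t)=S^2$, so

$$\sum_i\int_0^t\hat k_i\|s_i\|^2\ge\gamma\sum_i\int_0^tE_i\dot E_i=\frac\gamma2\sum_iE_i(t)^2\ge\frac{\gamma}{2n}S^4.$$

Integrate (8), and apply the Cauchy-Schwarz inequality to $\sum_i\int_0^ts_i^TM_i\dot v_i$. With $c_0=V(0)+d_{\max}\sum_i\int_0^\infty\mu_i$, the result is

$$V(t)+\frac{\gamma}{2n}S^4\le c_0+k_{\overline m}c_1S(1+S).\tag{16}$$

Since $V\ge0$ and the right-hand side is only quadratic in $S$, the number $S$ is bounded independently of $t$. Therefore $V$ and $\hat k_i\le\hat k_i(0)+\gamma_iS^2$ are bounded. ∎

**Remark 4.1.** The graph enters (16) only through $c_1$, and the size of $c_1$ does not matter. This is why root and non-root agents need no separate treatment, and why no cross terms have to be balanced.

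### B. Switching Directed Graphs

Let $k_i>0$ be constants and put $l_i(t)=\sum_ja_{ij}(t)$. The last reference model of [8] is

$$
\begin{aligned}
\ddot z_i&=-\sum_ja_{ij}(t)(q_i-q_j)-\Big(\frac{l_i(t)}{k_i}+k_i\Big)\dot q_i,\\
v_i&=\dot z_i-e_i,\qquad e_i=q_i-z_i.
\end{aligned}\tag{17}
$$

Here $\dot v_i=\ddot z_i-\dot e_i$ involves no neighbor's velocity.

**Theorem 4.2** (cf. [8, Theorem 4.3])**.** Let the graphs satisfy (C). Apply (7) and (17) to (1), with $f=\dot v$ and constant $K_i>0$. Then every solution is global and bounded, all $q_i$ converge to one constant vector, and $\dot q_i\to0$.

*Proof:* By Lemma 3.1, $V$ is bounded and $s=\dot e+e\in\mathbb L_1\cap\mathbb L_\infty$. By (F2), $e,\dot e\in\mathbb L_1\cap\mathbb L_\infty$.

Put $y_i=q_i+\dot z_i/k_i$, so that $q_i+\dot q_i/k_i=y_i+\dot e_i/k_i$. Then (17) gives

$$\dot q_i=-k_i(q_i-y_i)+\dot e_i,\qquad
\dot y_i=-\sum_j\frac{a_{ij}(t)}{k_i}(y_i-q_j)-\frac{l_i(t)}{k_i^2}\dot e_i.$$

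This is a consensus system on $2n$ nodes with an integrable input. Its graph has permanent edges $y_i\to q_i$, and each original edge $j\to i$ gives a path $y_j\to q_j\to y_i$. It therefore satisfies (C).

By Lemma 2.1, $q$ and $y$ are bounded. Hence so are $z=q-e$, $\dot z_i=k_i(y_i-q_i)$, $\dot q$, $\ddot z$, $v$ and $\dot v$. Lemma 3.1 gives $t_*=\infty$ and $s\to0$, and (F1) gives $e\to0$. By (3), all $q_i$ and $y_i$ have the same limit. Thus $\dot z\to0$ and $\dot q=s+\dot z-e\to0$. ∎

**Remark 4.2.** Theorems 3.2 and 4.2 contain the corresponding statements of [8], because the switching assumption there implies (C). They also show that the positions themselves converge, whereas those statements assert that the position differences and the velocities tend to zero.

## V. Conclusions

The four consensus theorems of [8] have been derived from one energy estimate and one elementary lemma on first-order consensus, under the original assumptions on the agents and graphs. Once the energy is bounded, the disturbance adaptation makes the sliding variable integrable, and convergence follows from variation of constants. For a fixed graph with a spanning tree and no relative velocity feedback, the energy is bounded because quartic dissipation dominates a quadratic supply.

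## References

[1] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, no. 3, pp. 49–59, 1987.

[2] E. Nuño, R. Ortega, L. Basañez, and D. Hill, "Synchronization of networks of nonidentical Euler-Lagrange systems with uncertain parameters and communication delays," *IEEE Trans. Automatic Control*, vol. 56, no. 4, pp. 935–941, 2011.

[3] J. Mei, W. Ren, and G. Ma, "Distributed containment control for Lagrangian networks with parametric uncertainties under a directed graph," *Automatica*, vol. 48, no. 4, pp. 653–659, 2012.

[4] J. Mei, W. Ren, J. Chen, and G. Ma, "Distributed adaptive coordination for multiple Lagrangian systems under a directed graph without using neighbors' velocity information," *Automatica*, vol. 49, no. 6, pp. 1723–1731, 2013.

[5] H. Wang, "Consensus of networked mechanical systems with communication delays: A unified framework," *IEEE Trans. Automatic Control*, vol. 59, no. 6, pp. 1571–1576, 2014.

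[6] H. Wang, "Dynamic feedback for consensus of networked Lagrangian systems," arXiv:1707.03657, 2017.

[7] A. Abdessameud, "Distributed consensus of Euler-Lagrange systems under switching directed graphs," in *Proc. American Control Conference*, 2018, pp. 56–61.

[8] J. Mei, "Distributed consensus for multiple Lagrangian systems with parametric uncertainties and external disturbances under directed graphs," *IEEE Trans. Control of Network Systems*; arXiv:1907.10897, 2019. Theorem numbers refer to the arXiv version.

[9] J. C. Willems and C. I. Byrnes, "Global adaptive stabilization in the absence of information on the sign of the high frequency gain," in *Analysis and Optimization of Systems*, Springer, 1984, pp. 49–57.

[10] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[11] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. IEEE Conference on Decision and Control*, 2004, pp. 3998–4003.

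[12] G. Shi and K. H. Johansson, "Multi-agent robust consensus: Convergence analysis and application," arXiv:1108.3226, 2011.

[13] B. Charron-Bost, M. Függer, and T. Nowak, "Approximate consensus in highly dynamic networks: The role of averaging algorithms," arXiv:1408.0620, 2014.

[14] K. Liu, Z. Ji, and W. Ren, "Necessary and sufficient conditions for consensus of second-order multiagent systems under directed topologies without global gain dependency," *IEEE Trans. Cybernetics*, vol. 47, no. 8, pp. 2089–2098, 2017.
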